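\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\qed}{\hfill\ensuremath{\Box}\par}
\newcommand{\pf}{{\noindent\bf Proof: \ }}
\newcommand{\rk}{{\noindent\bf Remark: \ }}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Approximate Network Capacity Region of Multi-Queue Multi-Server Systems with Independent Connectivities Known After a Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system of $L$ queues and $K$ servers is considered whose ON-OFF connectivities are independent across links and slots, have arbitrary probabilities, and become known only after transmission, through public acknowledgements. Packets may be coded. The whole capacity region is determined within a factor $O(\log 2r)$, where $r\le\min(K,L)$ is the rank of the matrix of connectivity probabilities. For a fixed number of servers this factor does not grow with $L$. For one server, which is the broadcast erasure channel with feedback, the factor is $5/2$ when the packet field has at least $L$ elements. These guarantees are relative to the permutation outer bound. It is also shown that, over all systems with $L$ queues, the largest ratio between this bound and the capacity region is $\Theta(\log L/\log\log L)$, with nonlinear codes allowed. The largest gain from coding across servers has the same order.
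\end{abstract}

\section{Introduction}
A downlink with orthogonal subchannels can be modeled by parallel queues, one for each user, whose connections to a set of servers vary at random. When the current connectivities are observed, the network capacity region of this model is known exactly. It was found for one server by Tassiulas and Ephremides \cite{TE} and for several servers by Halabian, Lambadaris and Lung \cite{HLL}. The region in \cite{HLL} is the sum of the regions of the individual servers, and it is achieved by letting each server choose its longest connected queue. However, a transmitter often learns the state of a link only from the acknowledgement that follows a transmission. A packet then reaches whichever users happen to be connected, and coding can exploit the packets overheard by other users. This paper asks what the capacity region of the same model becomes in that case.

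With one server the problem is the broadcast erasure channel with feedback. Georgiadis and Tassiulas \cite{GT} solved it for two users. Wang \cite{Wang} and Gatzianas, Georgiadis and Tassiulas \cite{GGT} used the degraded channel argument of \cite{OL} to obtain one necessary inequality for each ordering of the users. We call this the \emph{permutation bound}. They showed that it is achieved for three users and, for more users, under conditions such as symmetric links or one-sided fairness of the rates. For general probabilities and rates, \cite{Wang} gives an inner bound in the form of an exponentially large linear program and compares it with the outer bound numerically. Closely related schemes for multi-antenna channels were developed by Maddah-Ali and Tse \cite{MT}.

Less is known for several servers. Wang and Han \cite{WH} treated two users. Geng et al.\ \cite{Geng} extended the outer bound to several inputs and proved it tight for certain classes of networks. For arbitrary probabilities and rates, time sharing comes within a factor $L$ of the outer bound, and we know of no published guarantee that is independent of $L$, even for one server.

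In this paper we approximate the entire region for arbitrary independent links. The factor is $O(\log 2r)$, where $r$ is the rank of the probability matrix. It is therefore a constant if the number of servers, server classes or user classes is bounded, and also if each probability is the product of a user term and a server term. For one server and a field with at least $L$ elements it is $5/2$. We then find exactly how large the gap of the permutation bound can be as a function of $L$: its worst case is $\Theta(\log L/\log\log L)$. In particular, with several servers the bound can be wrong by an unbounded factor. Finally, the decomposition into servers in \cite{HLL} also fails by a factor of this order in the worst case. The exact capacity region is not determined here.

Section II introduces the model. Section III presents the coding technique and gives the necessary and the sufficient conditions for achievability. Section IV constructs the worst case systems, and Section V concludes. The longer proofs are in the appendices.

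\section{Model Description}
Time is slotted. There are $L\ge2$ queues, indexed by $[L]=\{1,\dots,L\}$, and $K$ servers. Queue $i$ holds the packets of user $i$. A packet is an element of a fixed finite field $\mathbb F_q$. The variable $G_{ik}(t)\in\{0,1\}$ indicates whether user $i$ is connected to server $k$ in slot $t$. All these variables are independent, and $E[G_{ik}(t)]=p_{ik}$. The matrix $p=(p_{ik})$ is known and nonzero, and $r$ denotes its rank over the reals.

In every slot each server transmits one packet, which is received by all users connected to that server. A central controller chooses the packets of slot $t$ as arbitrary functions of the contents of all queues and of $G(1),\dots,G(t-1)$. Acknowledgements are public, so the users also know the past connectivities. Our schemes use shared randomness, which can be fixed afterwards by averaging.

For $Q\subset[L]$ and a vector $R$ we write $R(Q)=\sum_{i\in Q}R_i$. The probability that server $k$ is connected to some user in $Q$ is
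\[
f_k(Q)=1-\prod_{i\in Q}(1-p_{ik}).
\]
This function is nondecreasing and subadditive. When the current connectivities are observed, the capacity region of \cite{HLL} is
\[
\Lambda=\Big\{R\ge0:\ R(Q)\le\sum_{k=1}^K f_k(Q)\quad\forall Q\subset[L]\Big\}.
\]
All constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ in the theorems are absolute.

\section{Capacity of Multi-Queue Multi-Server System with Delayed Connectivity Information}

\subsection{Capacity Region}
\begin{defin}
Let queue $i$ hold a message $M_i$ of $\lfloor nR_i\rfloor$ packets, all packets being independent and uniform. The vector $R$ is \emph{achievable} if there are $n$-slot schemes in which every user recovers its message with probability tending to one as $n\to\infty$. The \emph{network capacity region} $\cC$ is the closure of the set of achievable vectors.
\end{defin}

\begin{defin}
Let $\cC_k$ be the capacity region of server $k$ alone. The \emph{separate coding region} is $\cC_{\rm sep}=\cC_1+\dots+\cC_K$.
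\end{defin}

These regions are compact, convex and closed under decreasing coordinates, and $\cC_{\rm sep}\subset\cC$.

\subsection{File Compression}
The main coding technique keeps a single file, of which each user wants a part, and repeatedly replaces it by a shorter one. A \emph{task of type} $(\ell,R)$ consists of a file of at most $\ell n+o(n)$ packets known to the controller and, for each user $i$, a publicly known set of at most $R_in+o(n)$ wanted positions. The contents are arbitrary and the wanted sets may overlap. Delivering the messages is a task of type $(R([L]),R)$.

A \emph{step of cost} $x\in\mathbb R_+^K$ consists of at most $x_kn+o(n)$ transmissions by each server $k$, all chosen at the start of the step. It \emph{reduces} one task to another if each user can compute its wanted packets in the old file from its receptions and its wanted packets in the new file. Statements about steps hold with probability tending to one.

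\begin{lem}\label{compress}
Consider a task of type $(\ell,R)$ and a vector $x\ge0$. Suppose that one of the following holds:
\begin{align}
R_i&\le\sum_k x_kp_{ik}\qquad\forall i\in[L],\label{modea}\\
R(Q)&\le\sum_k x_kf_k(Q)\qquad\forall Q\subset[L].\label{modeb}
\end{align}
Then there is a step after which every user with $R_i>\ell/16$ knows the whole file, and the task of the other users is reduced to one of type $(\ell/8,R)$. The cost to server $k$ is $28x_k+\ell\,\one\{x_k>0\}$ under (\ref{modea}) and $28x_k$ under (\ref{modeb}).
\end{lem}
\pf See Appendix A.

The new file is formed by the delivery rule of decentralized coded caching, due to Maddah-Ali and Niesen \cite{MN}. Condition (\ref{modeb}) is the condition defining $\Lambda$, with server $k$ available for time $x_k$. Condition (\ref{modea}) is much weaker, but every server that it uses must transmit the whole file at least once.

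\begin{lem}\label{pipe}
If a fixed finite sequence of steps with total cost $x$ delivers messages of sizes $\lfloor nR_i\rfloor$, and $x_k\le a$ for all $k$, then $R/a\in\cC$.
\end{lem}
\pf Suppose there are $J$ steps. Take $B$ batches of messages and perform step $j$ of batch $b$ in frame $b+j-1$. Each frame contains each step at most once, so it fits in $an+o(n)$ slots. There are $B+J-1$ frames. Let $n\to\infty$ and then $B\to\infty$. \qed

\subsection{Necessary Condition for Achievability}
The next lemma is the degraded channel argument of \cite{OL,Wang,GGT,Geng}, written for all orderings at once.

\begin{lem}\label{converse}
If $R\in\cC$, there are nondecreasing set functions $h_k:2^{[L]}\to[0,1]$ such that
\begin{equation}\label{edge}
R_i\le\sum_k f_k(Q)\big[h_k(Q)-h_k(Q\setminus\{i\})\big]\qquad\forall\, i\in Q\subset[L].
\end{equation}
\end{lem}
\pf See Appendix B.

For $y\in\mathbb R_+^L$ define
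\[
N_k(y)=\max_{s>0}\ s\,f_k(\{i:y_i\ge s\}),\qquad
\cP=\Big\{R\ge0:\ R\cdot y\le\sum_kN_k(y)\quad\forall y\ge0\Big\}.
\]
Label the users so that $y_1\ge\dots\ge y_L$. Then $N_k(y)=\max_iy_if_k([i])$. Multiplying (\ref{edge}) for $Q=[i]$ by $y_i$ and summing over $i$ gives $\cC\subset\cP$. Indicator vectors $y$ give $\cP\subset\Lambda$.

The region $\cP$ is the permutation bound. Its usual form requires that for every permutation $\pi$ one can write $R=\sum_kR^k$, with $R^k\ge0$ and
\begin{equation}\label{perm}
\sum_{j=1}^L\frac{R^k_{\pi(j)}}{f_k(\{\pi(1),\dots,\pi(j)\})}\le1\qquad\forall k.
\end{equation}
The two forms agree because the support function of the simplex (\ref{perm}) at $y$ is at least $N_k(y)$, with equality when $\pi$ sorts $y$.

\begin{defin}
The \emph{gap} $\alpha(p)$ is the smallest $a$ such that $\cP\subset a\,\cC$. Thus $\cP/\alpha(p)\subset\cC\subset\cP$.
\end{defin}

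To compare a scheme with $\cP$, we attach a price $\nu_k>0$ to the time of server $k$ and define
\begin{equation}\label{kappa}
\kappa(s)=\max\{R(Q):\ s f_k(Q)\le\nu_k\ \ \forall k\},\qquad s>0.
\end{equation}
This is the largest demand of a set of users to which every server needs an expected price of at least $s$ to deliver a packet. The function $\kappa$ is nonincreasing, and $\kappa(s)=R([L])$ for $s\le\min_k\nu_k$.

\begin{lem}\label{profile}
If $R\in\cP$, then $\int_0^\infty\kappa(s)\,ds\le\frac52\sum_k\nu_k$.
\end{lem}
\pf See Appendix C.

\subsection{Sufficient Conditions for Achievability}
\begin{theor}\label{rank}
For all $L$, $K$, $q$ and every probability matrix $p$ of rank $r\ge1$,
\[
\alpha(p)=O(\log 2r).
\]
\end{theor}
\pf See Appendix D.

The scheme halves the file in each stage. At length $\ell$, a basic solution of a linear program satisfies (\ref{modea}) with only $r$ servers, except for a total demand of $2r\ell$. That remainder is handled through (\ref{modeb}). The prices of all stages are charged to the integral in Lemma \ref{profile}, and each value of $s$ is charged $O(\log 2r)\,\kappa(s)$, however many stages there are. The proof gives $\alpha(p)\le990+70\log_2r$, with no attempt to optimize the constants. For statistically identical servers, the same integral bounds the duration of the code of \cite{GGT}, and this gives a much smaller constant.

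\begin{theor}\label{single}
If $K=1$, or more generally if $p_{ik}$ does not depend on $k$, and if $q\ge L$, then $\alpha(p)\le5/2$.
\end{theor}
\pf See Appendix E.

The next bound is the stronger one at large rank, and it needs no coding across servers.

\begin{theor}\label{separate}
For all $L\ge3$, $K$, $q$ and $p$,
\[
\cP\subset O\!\left(\frac{\log L}{\log\log L}\right)\cC_{\rm sep}.
\]
\end{theor}
\pf See Appendix F.

\subsection{Discussion}
Low rank is needed only approximately. Suppose $\tilde p_{ik}\le p_{ik}\le\Delta\tilde p_{ik}$ for all $i,k$. Discarding receptions at random simulates the system $\tilde p$, and a connected set of users stays connected with probability at least $1/\Delta$. Hence $f_k\le\Delta\tilde f_k$ and $\alpha(p)\le\Delta\alpha(\tilde p)$. In particular, the gap is bounded whenever $p_{ik}$ is within a constant factor of a product $a_ib_k$.

The region $\Lambda$ could not replace $\cP$ in these theorems. For $K=1$ and $p_{i1}=2^{-i}$, the vector $R_i=p_{i1}/2$ lies in $\Lambda$. With the weakest user first, the left side of (\ref{perm}) is at least $L/4$.

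The rates achieved above also give strong stability. Whether a block succeeds depends only on the connectivities and the shared randomness. A long block of $n$ slots can therefore take up to $\lfloor nR_i\rfloor$ packets from queue $i$, with padding, and remove them on success. Successes are i.i.d.\ over blocks. For i.i.d.\ arrivals with finite second moments and means $\lambda_i<R_i$, each queue at block boundaries is a reflected random walk with negative drift, and so it has bounded mean.

\section{Worst Case Systems}
We first show that the permutation bound can lose the full factor of Theorem \ref{separate}. In (\ref{perm}) the work may be divided among the servers differently for each ordering. A code has no such freedom, since the same functions $h_k$ must satisfy (\ref{edge}) for every $Q$.

For a large integer $m$ put
\begin{equation}\label{param}
J=\lceil\ln m\rceil,\qquad d=\Big\lfloor\frac{m}{4J^3}\Big\rfloor,\qquad
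\gamma=\ln\frac md,\qquad \varepsilon_j=m^{-3(J+1-j)}\quad(j\in[J]).
\end{equation}
There are $J$ levels with $m$ users each. There are $2m$ \emph{local} servers, $m$ on the left and $m$ on the right, and one \emph{level} server for each level. Given permutations $\pi_1,\dots,\pi_J$ of $[m]$, user $a$ of level $j$ has three links. Its links to left server $a$ and to right server $\pi_j(a)$ have probability $\varepsilon_j$, and its link to level server $j$ has probability $\gamma\varepsilon_j$. All other probabilities are zero.

For suitable permutations, any ordering leaves only $d$ users of each level to the local servers, and these users can be spread out so that each local server has at most two. A code, however, must divide the time of the local servers among all $J$ levels.

\begin{theor}\label{gap}
For every sufficiently large $m$ there are permutations for which this system satisfies $\alpha(p)=\Omega(\log m/\log\log m)$, for every $q$.
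\end{theor}
\pf See Appendix G.

The second system shows that coding across servers is necessary in Theorem \ref{rank}, even at rank one.

\begin{theor}\label{joint}
Let $L\ge3$ and $K=\lceil\ln L\rceil$. Let $p_{ik}=1/L$ for $k<K$ and $p_{iK}=1$. Every vector in $\cC_{\rm sep}$ has total rate at most $2$, whereas $\cC$ contains a vector of total rate $\Omega(\log L/\log\log L)$.
\end{theor}
\pf For $k<K$ we have $|Q|/(2L)\le f_k(Q)\le|Q|/L$. Averaging (\ref{perm}) over all permutations shows that such a server alone has total rate at most $1/\sum_{j\le L}j^{-1}\le1/\ln L$. Server $K$ alone has total rate at most $1$. This proves the first claim.

Now let $R_i=(K-1)/(2L)$. Condition (\ref{modeb}) holds with $x_k=1$ for $k<K$ and $x_K=0$. After $\lceil\log_8K\rceil$ applications of Lemma \ref{compress} the file has length at most $1$, and server $K$ sends it to everybody. By Lemma \ref{pipe}, the total rate $(K-1)/(56\lceil\log_8K\rceil)$ is attained. \qed

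\begin{cor}
Fix any $q$, and take the supremum over all $K$ and all systems with $L$ queues and independent links. The worst case of the gap $\alpha(p)$ is $\Theta(\log L/\log\log L)$. So is the worst case of the smallest $a$ with $\cC\subset a\,\cC_{\rm sep}$.
\end{cor}
\pf Both upper bounds follow from Theorem \ref{separate} and $\cC_{\rm sep}\subset\cC\subset\cP$. The lower bounds are Theorems \ref{gap} and \ref{joint}. In Theorem \ref{gap}, take the largest $m$ with $mJ\le L$ and add users without links. \qed

\rk The system of Theorem \ref{gap} has $r\le K=2m+J$. Hence the dependence of Theorem \ref{rank} on $r$, or on $K$, is optimal up to a doubly logarithmic factor.

\section{Conclusions}
We approximated the capacity region of a multi-queue multi-server system with independent links and delayed public connectivity information. The factor is logarithmic in the rank of the probability matrix, and it is $5/2$ for one server when $q\ge L$. Without any restriction on the probabilities, the error of the permutation bound and the loss from coding at each server separately both have worst case order $\log L/\log\log L$.

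By Theorem \ref{gap}, a constant factor description valid for all matrices would need a stronger outer bound. We do not know whether (\ref{edge}) is strong enough for this purpose.

\appendices
\section{Proof of Lemma \ref{compress}}
Every count below is a sum of $O(n)$ independent variables of bounded variance, with all parameters other than $n$ fixed. It is therefore within $o(n)$ of its mean with probability tending to one. We ignore users with $R_i=0$.

\emph{Users with large demand.} Condition (\ref{modeb}) implies (\ref{modea}). Let server $k$ send $\lceil16x_kn\rceil$ independent uniform linear combinations of the file. A user with $R_i>\ell/16$ receives at least $16R_in-o(n)$ of them. This exceeds the file length by a positive multiple of $n$, so the user can solve for the whole file.

\emph{Independent overhearing.} We next arrange that user $i$ holds each packet of the file with probability at least $1-e^{-12R_i/\ell}$, independently over users and packets.

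Under (\ref{modea}), server $k$ sends each packet $\lceil12x_k/\ell\rceil$ times. The claim follows from the independence of the links. The cost is at most $12x_k+\ell\,\one\{x_k>0\}$.

Under (\ref{modeb}), let $S_k$ be the random set of users connected to server $k$. Give each pair $(k,S)$ a supply $x_kP(S_k=S)$ that can be shipped to the members of $S$. The total supply available to $Q$ is $\sum_kx_kf_k(Q)$, so by the max-flow min-cut theorem the demands $R_i$ can be met. Thus there is a randomized rule that credits each transmission of server $k$ to at most one of its receivers, user $i$ being credited with probability $z_{ik}$, where $\sum_kx_kz_{ik}=R_i$. Let server $k$ send each packet an independent Poisson number of times, with mean $12x_k/\ell$. By Poisson splitting, the numbers of credits of the users are independent Poisson variables with means $12R_i/\ell$. A user holds the packets for which it has a credit. The cost is $12x_k$.

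\emph{The new file.} Consider only the users with $R_i\le\ell/16$. Since $1-e^{-v}\ge2v/3$ on $[0,3/4]$, we can discard holdings at random so that user $i$ holds each packet with probability exactly $8R_i/\ell$. Let $U$ denote the set of holders of a packet. For a nonempty set $V$ and $i\in V$, list the packets wanted by $i$ for which $U\cup\{i\}=V$. By independence,
\[
R_i\,P(U\cup\{i\}=V)=R_i\,\frac{P(U=V)}{8R_i/\ell}=\frac{\ell}{8}\,P(U=V).
\]
So each of the $|V|$ lists has at most $\frac{\ell}{8}P(U=V)n+o(n)$ entries. Pad them with zeros and add them entry by entry. These sums, over all $V$, form the new file, which has at most $\ell n/8+o(n)$ packets.

User $i$ wants the sums that contain an entry of one of its own lists. There are at most $R_in+o(n)$ of them. It holds every other term of such a sum, so it can recover its own term. \qed

\section{Proof of Lemma \ref{converse}}
Take an $n$-slot scheme and measure entropy in base $q$. Order the transmissions $u=(t,k)$ lexicographically, and write $k(u)=k$. Let $X_u$ be the transmitted packet. Let $G^{<u}$ be the link states of the earlier transmissions, and let $Y_Q^{<u}$ be what the users in $Q$ received from them. Put
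\[
e_u(Q)=H(X_u\mid M_Q,Y_Q^{<u},G^{<u}),\qquad h_k(Q)=1-\frac1n\sum_{t=1}^ne_{(t,k)}(Q).
\]
Each $h_k$ is nondecreasing with values in $[0,1]$.

Fix $i\in Q$ and let $B=Q\setminus\{i\}$. The link states of transmission $u$ are independent of the messages and $G^{<u}$, which together determine $X_u$ and $Y_Q^{<u}$. Some member of $Q$ receives $X_u$ with probability $f_{k(u)}(Q)$. Writing $Y_Q$ and $G$ for the complete histories, Fano's inequality and the chain rule give
\begin{align*}
nR_i-o(n)&\le I(M_i;Y_Q,G\mid M_B)
=\sum_uf_{k(u)}(Q)\,I(M_i;X_u\mid M_B,Y_Q^{<u},G^{<u})\\
&\le\sum_uf_{k(u)}(Q)\,[e_u(B)-e_u(Q)].
\end{align*}
The last inequality holds because removing $Y_i^{<u}$ from the conditioning cannot decrease the entropy of $X_u$. Divide by $n$ and pass to a subsequence on which all $h_k(Q)$ converge. Compactness extends the result to the closure of the achievable set. \qed

\section{Proof of Lemma \ref{profile}}
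We use geometric scales with a random offset, a device familiar from minimum latency algorithms \cite{GK}. Let $a=7/2$, fix $u\in[0,1)$, and put $s_j=a^{j+u}$ for $j\in\mathbb Z$. Let $Q_j$ attain $\kappa(s_j)$ and contain only users with $R_i>0$. Each such user has a link of positive probability, because $R\in\Lambda$. So $Q_j$ is empty for large $j$.

Define $y_i=\max\{s_j:i\in Q_j\}$, with $y_i=0$ if there is no such $j$. Summing a geometric series gives
\[
R\cdot y\ge(1-1/a)\sum_js_j\kappa(s_j).
\]
For $s\in(s_{j-1},s_j]$ we have $\{i:y_i\ge s\}=\bigcup_{l\ge j}Q_l$. By subadditivity,
\[
N_k(y)\le\sup_j\ s_j\sum_{l\ge j}\frac{\nu_k}{s_l}=\frac{\nu_k}{1-1/a}.
\]
Since $R\in\cP$, it follows that $\sum_js_j\kappa(s_j)\le(1-1/a)^{-2}\sum_k\nu_k$. The integral of the left side over $u\in[0,1)$ is $\int_0^\infty\kappa(s)\,ds/\ln a$. Finally, $(1-1/a)^{-2}\ln a=1.96\ln3.5<5/2$. \qed

\section{Proof of Theorem \ref{rank}}
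Fix a nonzero $R\in\cP$ and delete the users with $R_i=0$. The rank remains at most $r$. Fix prices $\nu>0$, and call $\nu\cdot x$ the \emph{price} of a cost vector $x$. We first construct a scheme of small total price.

The stages are indexed by $\ell=2^{-j}R([L])$, $j=0,1,\dots$, as long as $\ell\ge\min_iR_i$. Put $D_i=R_i\one\{R_i\le\ell\}$. Stage $\ell$ begins with a task of type $(\ell,D)$. We split the demand as $D=D^1+D^2+D^3$.

\emph{The first part.} Let $s_\ell=\sup\{s>0:\kappa(s)>r\ell\}$, with $s_\ell=0$ if this set is empty. It is finite because $\kappa$ vanishes for large $s$. If $s_\ell=0$, then $R([L])\le r\ell$, and we take $D^1=0$ at no cost. Otherwise put $s=2s_\ell$ and consider the linear program
\[
\max\Big\{D\cdot v:\ v\in[0,1]^L,\ \ \sum_ip_{ik}v_i\le\nu_k/s\ \text{ for all $k$ with }\nu_k<s\Big\}.
\]
We round a vertex, as in \cite{LST}. The server constraints have rank at most $r$, so an optimal vertex has at most $r$ fractional coordinates. Each contributes at most $\ell$ to the objective. The set $Q=\{i:v_i=1\}$ satisfies $sf_k(Q)\le\nu_k$ for every $k$. For $\nu_k<s$ this follows from subadditivity, and for $\nu_k\ge s$ from $f_k\le1$. The optimum is therefore at most $\kappa(s)+r\ell\le2r\ell$.

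By duality there is $x\ge0$, supported on the servers with $\nu_k<s$, such that
\begin{equation}\label{dual}
\frac{\nu\cdot x}{s}+\sum_i\big(D_i-(px)_i\big)^+\le2r\ell.
\end{equation}
Among the nonnegative vectors supported on these servers and having the same image $px$, choose a basic one of least price. Then (\ref{dual}) still holds, and $x$ has at most $r$ nonzero coordinates. Set $D^1_i=\min(D_i,(px)_i)$. Lemma \ref{compress} applies to $D^1$ under (\ref{modea}), at a price of at most
\begin{equation}\label{price1}
28\cdot2r\ell s+r\ell s=114\,r\ell s_\ell.
\end{equation}
In both cases the remainder $D'=D-D^1$ satisfies $D'([L])\le2r\ell$.

\emph{The other two parts.} Consider the linear program
\[
c_\ell=\min\Big\{\nu\cdot x:\ x,z\ge0,\ \ z([L])\le\ell/4,\ \ D'(Q)\le z(Q)+\sum_kx_kf_k(Q)\ \ \forall Q\Big\}.
\]
It is feasible because every user has a link. For an optimal pair $(x,z)$ set $D^3_i=\min(D'_i,z_i)$ and $D^2=D'-D^3$. Applying the constraint to $\{i\in Q:D'_i>z_i\}$ shows that $D^2$ satisfies (\ref{modeb}). So Lemma \ref{compress} applies to $D^2$ at price $28c_\ell$.

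By duality there are $w_Q\ge0$ and $\theta\ge0$ such that, with $y_i=\sum_{Q\ni i}w_Q$,
\[
c_\ell=D'\cdot y-\theta\ell/4,\qquad y_i\le\theta,\qquad\sum_Qw_Qf_k(Q)\le\nu_k.
\]
For the random set $S_k$ of users connected to server $k$, we have $\max_{i\in S_k}y_i\le\sum_Qw_Q\one\{Q\cap S_k\ne\emptyset\}$. Markov's inequality then gives $sf_k(\{y\ge s\})\le\nu_k$ for every $s>0$. Hence $D'(\{y\ge s\})\le\min(\kappa(s),2r\ell)$, and
\begin{equation}\label{price2}
c_\ell=\int_0^\theta\big[D'(\{y\ge s\})-\ell/4\big]\,ds
\le\int_0^\infty\min(\kappa(s),2r\ell)\,\one\{\kappa(s)>\ell/4\}\,ds.
\end{equation}

\emph{Completing the stage.} Each user divides its wanted positions according to $D^1$, $D^2$ and $D^3$. The two applications of Lemma \ref{compress} replace the first two parts by two files of length $\ell/8$. The third parts are copied into a file of length at most $\ell/4$. Concatenate the three files. The result has length at most $\ell/2$, and no demand has increased. A user with $D_i>\ell/2$ has $D^1_i>\ell/16$ or $D^2_i>\ell/16$, so it has learned the whole old file and wants nothing more. This is the task required for stage $\ell/2$. After the last stage no demand is left, and each user decodes the files in reverse order.

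\emph{Summing the prices.} The values of $\ell$ form a geometric sequence, so
\[
\sum_\ell r\ell s_\ell=\int_0^\infty\sum_\ell r\ell\,\one\{r\ell<\kappa(s)\}\,ds\le2\int_0^\infty\kappa(s)\,ds.
\]
Now fix $s$ in (\ref{price2}). The stages with $2r\ell\le\kappa(s)$ contribute at most $2\kappa(s)$ in total. Any other contributing stage has $\kappa(s)/(2r)<\ell<4\kappa(s)$. There are at most $4+\log_2r$ of these, and each contributes $\kappa(s)$. By (\ref{price1}), (\ref{price2}) and Lemma \ref{profile}, the total price is at most
\[
\big[228+28(6+\log_2r)\big]\int_0^\infty\kappa(s)\,ds\le a\sum_k\nu_k,\qquad a=990+70\log_2r.
\]

\emph{Removing the prices.} Let $\mathcal T$ be the set of total costs of finite schemes that deliver $R$. It is closed under increasing coordinates. It is also convex, because the messages can be divided between two schemes. If $(a,\dots,a)$ were outside its closure, separation would give $\nu\ge0$ with $\inf_{x\in\mathcal T}\nu\cdot x>a\sum_k\nu_k$. A small increase of all $\nu_k$ would preserve this strict inequality, contradicting the construction. Lemma \ref{pipe} now gives $R/a\in\cC$. \qed

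\section{Proof of Theorem \ref{single}}
For identical servers, $\cP$ is $K$ times the one-server bound and $\cC\supset K\cC_1$. So assume $K=1$, take $\nu_1=1$ and drop the server index. Let $R\in\cP$ and delete the users with $R_i=0$, so that all $p_i>0$. Let $B_t$ be the set of users connected at least once in $t$ independent slots, with $B_0=\emptyset$, and put
\[
\tau=\sum_{T\ne\emptyset}\ \max_{i\in T}\ R_i\sum_{t\ge0}P(B_t=T\setminus\{i\}).
\]

\emph{The messages can be delivered in $\tau n+o(n)$ slots.} The scheme is essentially the first algorithm of \cite{GGT}, and it is also a packet evolution scheme \cite{Wang}. We include the argument for completeness. Regard packets as linear forms in the messages. Let $Y_i$ be the span of the forms received by user $i$, and let $Z_i$ be the sum of $Y_i$ and the span of its own message packets. User $i$ has a list of \emph{tokens} that span $Z_i$ modulo $Y_i$. Each token has a label $T\ni i$ and belongs to $\bigcap_{j\in T}Z_j$. Initially the tokens are the packets of $M_i$, with label $\{i\}$.

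Process the labels in order of increasing size. In a slot for label $T$, each user that still has a token with this label selects one. Transmit a form $X\in\bigcap_{j\in T}Z_j$ that can replace each selected token while preserving the spanning property. For each user the unsuitable forms lie in a proper subspace, since its selected token is suitable. A vector space over $\mathbb F_q$ is not a union of at most $q$ proper subspaces, so $X$ exists.

Let $S$ be the set of receivers. Each selecting user $i$ replaces its token by $X$. It deletes the token if $i\in S$, and otherwise relabels it $T\cup S$. Both properties of the tokens are preserved, since a reception adds $X$ to both $Y_j$ and $Z_j$. When no token remains, $Y_i=Z_i$ and user $i$ decodes.

Different tokens of one user occupy different slots, so their reception histories are independent. After $t$ of its own transmissions, a token of user $i$ is present with label $T$ exactly when the union of their reception sets is $T\setminus\{i\}$. The time spent on $T$ is the largest total that any member of $T$ needs under this label. The law of large numbers gives the claim.

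\emph{The bound on $\tau$.} We have $\tau\le\sum_{t\ge0}\tau_t$, where
\[
\tau_t=\sum_{T\ne\emptyset}\max_{i\in T}R_iP(B_t=T\setminus\{i\}).
\]
First, $\tau_0=R([L])=\int_0^1\kappa(s)\,ds$. For $t\ge1$ put $b_i=1-(1-p_i)^t$. Independence gives $P(B_t=T\setminus\{i\})=P(B_t=T)(1-b_i)/b_i$ for $i\in T$. For this $t$, label the users in decreasing order of $R_i(1-b_i)/b_i$. The maximum for $T$ is then attained at its smallest element, so
\[
\tau_t=\sum_iR_i\frac{1-b_i}{b_i}\,b_i\prod_{j<i}(1-b_j)=\sum_iR_i\big(1-f([i])\big)^t
=\int_0^1t(1-u)^{t-1}\sum_{i:\,f([i])\le u}R_i\ du.
\]
The inner sum is over a set $Q$ with $f(Q)\le u$, so it is at most $\kappa(1/u)$. Since $\sum_{t\ge1}t(1-u)^{t-1}=u^{-2}$, we get $\sum_{t\ge1}\tau_t\le\int_1^\infty\kappa(s)\,ds$. Lemma \ref{profile} gives $\tau\le5/2$. \qed

\section{Proof of Theorem \ref{separate}}
Time sharing gives $\cP\subset\Lambda\subset L\,\cC_{\rm sep}$, so we may assume that $L$ is large. Let $g=\sqrt{\ln L}\ge2$. Take independent variables $\xi_i\in[1,g]$ with $P(\xi_i\ge v)=1/v$ for $1\le v\le g$, so that $E[\xi_i]=1+\ln g$. Fix $y\ge0$, write $y\xi=(y_i\xi_i)_i$, and let $\sigma_k=\max_{R\in\cC_k}R\cdot y$. We will show that
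\begin{equation}\label{pareto}
E[N_k(y\xi)]=O(\sigma_k\ln L).
\end{equation}
For $R\in\cP$ this gives $(1+\ln g)\,R\cdot y\le\sum_kE[N_k(y\xi)]=O(\ln L)\sum_k\sigma_k$. The theorem follows, because $\sum_k\sigma_k$ is the support function of $\cC_{\rm sep}$ at $y$.

Fix a server and drop its index. Ignore the users with $p_iy_i=0$, who do not affect $N(y\xi)$. If none remains there is nothing to prove, so assume $\sigma>0$.

\emph{An estimate for one server.} For a nonempty set $W$ of users let $p(W)=\sum_{i\in W}p_i$ and $p_{\min}=\min_{i\in W}p_i$. The demands $R_i=p_i\one\{i\in W\}$ satisfy (\ref{modea}) with $x=1$. Apply Lemma \ref{compress} repeatedly, starting from $\ell=p(W)$. All users finish within $1+\log_8(p(W)/p_{\min})$ steps. Therefore
\begin{equation}\label{oneserver}
\sum_{i\in W}p_iy_i\le\sigma\Big[2p(W)+28+28\log_8\frac{p(W)}{p_{\min}}\Big].
\end{equation}

Suppose $s\ge8g\sigma$ and $s/g\le y_i\le s$ for all $i\in W$. Let $A=\sum_{i\in W}p_iy_i$, and keep only the users with $p_iy_i\ge A/(2|W|)$. They account for at least $A/2$. Their probabilities sum to at most $gA/s$, and each is at least $A/(2|W|s)$. Applying (\ref{oneserver}) to them gives $A\le\sigma[4gA/s+70\ln(2g|W|)]$. Thus
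\begin{equation}\label{window}
\sum_{i\in W}p_iy_i\le140\,\sigma\ln(2g|W|)\le B,\qquad\text{where }B=140\,\sigma\ln(2gL).
\end{equation}

\emph{Proof of (\ref{pareto}).} Restricting $s$ to integer powers of two in the definition of $N$ loses at most a factor two. The values $s<8g\sigma$ contribute at most $8g\sigma$, because $f\le1$. For any other $s$, put $W_s=\{i:s/g\le y_i<s\}$. Then
\begin{equation}\label{split}
sf(\{y\xi\ge s\})\le s\sum_{i:\,y_i\ge s}p_i+\sum_{i\in W_s}sp_i\one\{y_i\xi_i\ge s\}.
\end{equation}
Applying (\ref{window}) to the sets $\{i:2^js\le y_i<2^{j+1}s\}$ bounds the first term by $\sum_{j\ge0}2^{-j}B=2B$.

Let $w=\lceil g\ln L\rceil$. In the second term, separate the $w$ users of $W_s$ with the largest $p_iy_i$, or all of them if there are fewer. Since $sp_i\le gp_iy_i$, (\ref{window}) bounds their contribution by $140\,g\sigma\ln(2gw)=O(\sigma\ln L)$.

Let $F_s$ be the contribution of the remaining users. Each has $p_iy_i\le B/w$, so its summand lies in $[0,b]$ with $b=B/\ln L$. The summands are independent, and $E[F_s]\le\sum_{i\in W_s}p_iy_i\le B$. By convexity of the exponential,
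\[
E[e^{F_s/b}]\le e^{(e-1)B/b}=L^{e-1}.
\]
Each user belongs to $W_s$ for at most $\lceil\log_2g\rceil$ powers of two, so at most $L^2$ of these sets are nonempty. Jensen's inequality gives
\[
E[\max_sF_s]\le b\ln(L^2L^{e-1})=(e+1)B.
\]
As $B=O(\sigma\ln L)$, taking the maximum over $s$ in (\ref{split}) proves (\ref{pareto}). \qed

\section{Proof of Theorem \ref{gap}}
\emph{Choice of the permutations.} We use the standard random construction of a concentrator \cite{Pinsker}. Choose the $\pi_j$ independently and uniformly. Say that a set of local servers \emph{encloses} a user if it contains both local servers of that user.

A set of $u\le m/(8J^2)$ local servers determines at most $Ju^2/4$ triples $(j,a,b)$, where $j$ is a level and $a$ and $b$ are left and right servers in the set. Any $2u$ given triples all satisfy $\pi_j(a)=b$ with probability at most $(m-2u)^{-2u}\le(2/m)^{2u}$. So the probability that some set of size $u$ encloses at least $2u$ users is at most
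\[
\Big(\frac{2em}{u}\Big)^u\Big(\frac{eJu}{8}\Big)^{2u}\Big(\frac2m\Big)^{2u}
=\Big(\frac{e^3J^2u}{8m}\Big)^u\le3^{-u}.
\]
These bounds sum to at most $1/2$ over $u\ge1$. Fix permutations for which none of these events occurs.

Any set $Q$ of at most $m/(4J^2)$ users then has at least $|Q|/2$ neighboring local servers. Otherwise its $u<|Q|/2$ neighbors would enclose more than $2u$ users. By Hall's theorem, the members of any such $Q$ can be assigned to neighboring local servers with at most two users per server.

\emph{The rates $\varepsilon_j/2$ at level $j$ belong to $\cP$.} Fix $y\ge0$. Let $Q$ consist of the $d$ users with the largest $y_i$ in each level. Since $|Q|=Jd\le m/(4J^2)$, they can be assigned as above. If user $i$ of level $j$ is assigned to server $k$, then $\varepsilon_jy_i\le N_k(y)$. So the sum of $\varepsilon_jy_i$ over $Q$ is at most $2\sum_{k\ \rm local}N_k(y)$.

Now let $k$ be the server of level $j$, and let $y_{(t)}$ be the $t$th largest value in that level. Since $m\gamma\varepsilon_j\le1$, any $t$ users of the level have $f_k\ge t\gamma\varepsilon_j/2$. Hence $\varepsilon_jy_{(t)}\le2N_k(y)/(\gamma t)$, and
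\[
\sum_{t=d+1}^m\varepsilon_jy_{(t)}\le\frac2\gamma\ln\frac md\ N_k(y)=2N_k(y).
\]
Adding these bounds proves the claim.

\emph{An upper bound on achievable rates.} Suppose that the vector with rate $\beta\varepsilon_j$ for every user of level $j$ belongs to $\cC$. Take the functions $h_k$ of Lemma \ref{converse}. Let $A_j$ be the set of all users of levels at most $j$, with $A_0=\emptyset$, and define
\[
\delta_j=\frac1m\sum_{k\ \rm local}\big[h_k(A_j)-h_k(A_{j-1})\big].
\]
There are $2m$ local servers, so $\sum_j\delta_j\le2$. Fix a level $j$ with $\delta_j\le2/J$. The lower levels have very weak links: by (\ref{param}), for large $m$,
\begin{equation}\label{weak}
\sum_kf_k(A_{j-1})\le m(2+\gamma)\sum_{l<j}\varepsilon_l\le\frac{\varepsilon_j}{m}.
\end{equation}

Let $h_*$ be the function of level server $j$. For a user $i$ of level $j$, let $\phi_i$ be the sum of the functions $h_k$ of its two local servers. Each local server belongs to exactly one user of this level. Arrange the users of the level in a uniformly random order $i_1,\dots,i_m$. Put $Q_t=A_{j-1}\cup\{i_1,\dots,i_t\}$, and write $\Delta_t\psi=\psi(Q_t)-\psi(Q_{t-1})$ for a set function $\psi$.

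Apply (\ref{edge}) to $i_t\in Q_t$. Subadditivity of $f_k$, the bounds $0\le\Delta_th_k\le1$ and (\ref{weak}) give, after division by $\varepsilon_j$,
\[
\beta\le\frac1m+\sum_{l=1}^t\Delta_t\phi_{i_l}+\gamma t\,\Delta_th_*.
\]
For $l=t$, monotonicity gives $\Delta_t\phi_{i_t}\le\phi_{i_t}(A_j)-\phi_{i_t}(A_{j-1})$, and the right side has mean $\delta_j$. For $l<t$, the triples $(i_l,Q_{t-1},Q_t)$ and $(i_1,Q_{t-1},Q_t)$ have the same distribution. Taking expectations,
\[
\beta-\frac1m-\delta_j\le t\,E\big[\Delta_t\phi_{i_1}+\gamma\,\Delta_th_*\big].
\]
Divide by $t$ and sum over $t=1,\dots,m$. The right side telescopes to at most $2+\gamma$. Since $\gamma=O(\log\log m)$,
\[
\beta\le\frac1m+\frac2J+\frac{2+\gamma}{\ln m}=O\!\left(\frac{\log\log m}{\log m}\right).
\]
The vector with $\beta=1/2$ belongs to $\cP$, and the theorem follows. \qed

\begin{thebibliography}{99}
\bibitem{TE} L. Tassiulas and A. Ephremides, ``Dynamic server allocation to parallel queues with randomly varying connectivity,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 2, 1993.
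\bibitem{HLL} H. Halabian, I. Lambadaris and C.-H. Lung, ``Network capacity region of multi-queue multi-server queueing system with time varying connectivities,'' arXiv:1001.2274, 2010.
\bibitem{GT} L. Georgiadis and L. Tassiulas, ``Broadcast erasure channel with feedback: capacity and algorithms,'' in \emph{Proc. NetCod}, 2009.
\bibitem{Wang} C.-C. Wang, ``On the capacity of 1-to-$K$ broadcast packet erasure channels with channel output feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 2, 2012; arXiv:1010.2436.
\bibitem{GGT} M. Gatzianas, L. Georgiadis and L. Tassiulas, ``Multiuser broadcast erasure channel with feedback: capacity and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 9, 2013; arXiv:1009.1254.
\bibitem{OL} L. H. Ozarow and S. K. Leung-Yan-Cheong, ``An achievable region and outer bound for the Gaussian broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 30, no. 4, 1984.
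\bibitem{MT} M. A. Maddah-Ali and D. Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 7, 2012.
\bibitem{WH} C.-C. Wang and J. Han, ``The capacity region of two-receiver multiple-input broadcast packet erasure channels with channel output feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 9, 2014.
\bibitem{Geng} Q. Geng, H. T. Do, R. Wu, M. Yuan, Y. Li and W. Ding, ``On the capacity region of broadcast packet erasure relay networks with feedback,'' in \emph{Proc. IEEE ICC}, 2019; arXiv:1312.1727.
\bibitem{MN} M. A. Maddah-Ali and U. Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol. 23, no. 4, 2015.
\bibitem{GK} M. Goemans and J. Kleinberg, ``An improved approximation ratio for the minimum latency problem,'' \emph{Math. Program.}, vol. 82, 1998.
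\bibitem{LST} J. K. Lenstra, D. B. Shmoys and \'E. Tardos, ``Approximation algorithms for scheduling unrelated parallel machines,'' \emph{Math. Program.}, vol. 46, 1990.
\bibitem{Pinsker} M. S. Pinsker, ``On the complexity of a concentrator,'' in \emph{Proc. 7th Int. Teletraffic Congress}, 1973.
\end{thebibliography}
\end{document}
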